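# Five Pebbles Are Necessary to Search 2-Dimensional Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite automaton with a compass and a few pebbles is asked to visit every accessible cell of an obstructed checkerboard, which may be infinite. Blum and Sakoda did this with 7 pebbles, and Szepietowski with 5. The number 5 is shown here to be exact.

**Theorem:** For every finite automaton with 4 pebbles there is a doubly periodic maze in which each of its computations stays inside a half-plane.

The reason is that obstacles can tie up two pebbles permanently. In a suitable periodic maze, a machine with k pebbles visits no more than some machine with k−2 pebbles visits in the empty plane.

## Introduction

How many pebbles does a finite automaton need to search every 2-dimensional maze, finite or infinite? Blum and Sakoda [3; 11, §2] showed that 7 are enough. Szepietowski [13] lowered the bound to 5 in 1982. This paper shows that 4 are not enough.

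Two restricted forms of the question were settled long ago. For finite mazes the answer is 2: Blum and Kozen [2] gave the algorithm, while Budach [4] and Hoffmann [5] ruled out 0 and 1. For the unobstructed plane the answer is 3. The lower bound there is due to Cobham and to Blum and Sakoda (see [11]), and Bhagat and Pelc [1] give a full treatment.

For the unrestricted question, Kilibarda [7] studied the minimal collectives of machines and pebbles; see also the survey [9]. As I understand that work, it excludes collectives with at most four members, and hence one machine with 3 pebbles, but leaves one machine with 4 pebbles undecided. I know of no later solution.

The main step below is the construction of a periodic maze in which a given 1-pebble machine is trapped *wherever* it starts. Hoffmann's theorem provides a trap for one starting position. One cannot simply put a copy of such a trap on every corridor, in the way traps are combined in 3 dimensions [3]. In the plane, anything that replaces a corridor can be crossed by following its shore.

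The proof therefore begins by making shore following the only means of travel for a machine without pebbles. The closest earlier work is Kilibarda's. He constructed universal traps for pebble-free automata [6], and proved that such an automaton can be reduced to one that follows the left-hand rule, follows the right-hand rule, or stands still [8]. The Shore Theorem of Section 4 is a form of that reduction which covers all computations at once, and it is proved here from scratch. Section 5 then arranges that a trip around a lake teaches a machine with one pebble nothing.

Three other ideas are borrowed. Replacing arcs by gadgets, and hiding lengths behind a common multiple of periods, come from [3]. Touring a configuration graph comes from Sipser [12] and from Lange, McKenzie and Tapp [10]. Choosing an element of least rank is a standard device for finite semigroups. The lower bound does not depend on any cited theorem.

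## 1. Definition of the Model

Let U be the set of four compass directions. Number them modulo 4, so that d+1 is to the left of d, and write $\bar d=d+2$.

An *arc* is a unit segment joining two points of $\mathbb Z^2$. A *maze* is a nonempty connected set of arcs. For a vertex v, D(v) is the set of directions of the arcs leaving v. A *leaf* is a vertex of degree 1. The *full grid* is the maze of all arcs. Distances are $\ell^1$ distances in the plane.

The *faces* of a maze are the components of its complement in the plane. A bounded face is a *lake*. A *shore* is a walk that always takes the leftmost exit and turns back only at leaves; it keeps one face on its left. Count a left turn as +1, a right turn as −1, and a reversal at a leaf as −2. The shore of a lake is a closed walk of total turn 4.

A maze is *periodic* if it is invariant under translation by $L\mathbb Z^2$ for some L ≥ 1. Such a maze contains paths from a vertex v to v+(L,0) and to v+(0,L), and their translates cut the plane into bounded pieces. So all its faces are lakes, of bounded diameter.

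**Definition.** A *k-pebble machine* is a deterministic finite automaton with k distinguishable pebbles. At a vertex v it sees D(v) and the set of pebbles at v. It changes state, and it either stays or crosses an arc, taking along any subset of those pebbles. A *computation* may begin in any state, with the machine and pebbles placed anywhere. The machine *searches* a maze if, started in its initial state with its pebbles at any vertex, it visits every vertex.

Section 7 translates between this model and boards of land and water cells.

## 2. Summary of Results

**Main Theorem.** For every 4-pebble machine there is a periodic maze on which each of its computations stays inside a half-plane.

A periodic maze lies in no half-plane. Szepietowski [13] proved that some 5-pebble machine searches every maze, finite or infinite. Hence:

**Corollary.** A k-pebble machine that searches every maze exists if and only if k ≥ 5.

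The Main Theorem rests on the following two results.

**Confinement Theorem.** For every 1-pebble machine A there are a periodic maze X and a number R such that no computation of A on X goes farther than R from its starting vertex.

**Exchange Theorem.** Let M be a k-pebble machine, k ≥ 2. There are a periodic maze X and a (k−2)-pebble machine M′ with the following property. If a computation of M on X visits infinitely many vertices, then some computation of M′ on the full grid visits all of those vertices.

Section 3 replaces a pebble-free machine by a system of curves, called strands, and removes as many strands as possible. Section 4 shows that the remaining strands follow shores. Section 5 proves the Confinement Theorem, and Section 6 proves the other two theorems.

*Apart from the full grid, all mazes from now on have degree at most 3.*

## 3. Wirings

### 3.1 Machines as Wirings

**Definition.** A *wiring* W consists of a finite set T and, for each D ⊆ U with 1 ≤ |D| ≤ 3, a partition of D×T into pairs.

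On a maze, let each arc carry one *track* for each t ∈ T. The track ends at a vertex v are indexed by D(v)×T, and we join them according to the partition. The tracks then form undirected curves, closed or doubly infinite, called *strands*.

Suppose all strands are closed, and let P be a set of vertices. Leave a vertex of P along any track, and follow the strand until it next reaches a vertex of P. This pairs off the track ends at P. The result is the *return pairing* at P.

**Strand Lemma.** For every 0-pebble machine A there is a wiring W with the following properties, on any maze where all strands of W are closed.

(a) For each computation of A, a single strand passes along every arc that the computation crosses.

(b) Suppose A leaves v in a given direction and state. Whether it comes back to v, and its state when it first does, are determined by D(v) and the return pairing at v.

*Proof.* A *crossing* is a directed arc together with the state in which A arrives over it. Its *successor* is the next crossing A makes, if there is one.

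Form a directed graph Φ whose edges are the crossings. Each crossing has its own tail node, which is also the head of all crossings that have it as successor. A crossing with no successor gets its own head node. Thus every node has at most one outgoing edge, and computations are directed walks.

Each node lies over a vertex v of the maze, and the arrangement of nodes over v depends only on D(v). Order the edges at each node cyclically, again in a way depending only on D(v). A *tour* walks in Φ without regard to orientation. On reaching a node, it leaves by the next edge in the cyclic order.

Give each arc one track for each of its crossings and each sense in which that edge of Φ can be traversed. The touring rule pairs the track ends at each vertex. This defines W, and its strands are the tours.

We use the following fact about graphs of out-degree at most 1.

(∗) *A closed tour that visits a node uses the outgoing edge of that node, if there is one.*

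Every cycle in such a graph is directed, and distinct cycles are disjoint. So at most one incoming edge of the node is not a bridge. A closed tour that leaves the node by a bridge next returns by it, and one that arrives by a bridge last left by it. Start from any visit to the node. Followed forward, the tour runs through the succeeding edges in cyclic order for as long as they are bridges. Followed backward, it does the same for the preceding edges. In one of these directions the outgoing edge comes before the exceptional incoming edge. This proves (∗).

Part (a) follows by applying (∗) repeatedly to a tour through the first crossing.

For (b), detach every edge from the nodes over v, and give it a private end node instead. Call the resulting graph Φ′. The tours of Φ′ through the detached edges are concatenations of the pieces recorded by the return pairing. So they are closed, and the pairing determines which detached edges share a tour.

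If A leaves v by the crossing o and first returns by the crossing i, then o and i share a tour, by (∗). Conversely, suppose an outgoing o and an incoming i share a tour. Then they lie in one component of Φ′, in which the head of i is a sink. In a connected graph of out-degree at most 1 with a sink, every maximal directed walk ends at that sink. So A returns by i. Q.E.D.

### 3.2 Substitutions

Fix a wiring W.

**Definition.**

(i) A *two-ended maze* is a finite maze with two distinguished leaves a, b on its unbounded face. Cut the strands at a and b. A piece running from a to b is a *through strand*, and the number of these is the *rank*.

(ii) A *link* with heading d is a two-ended maze in which, measuring in direction d, the end a comes strictly before all other vertices and b strictly after them.

(iii) A link is *slim*, of length L, if b is L steps from a in direction d and the rest of the link lies inside the open square with diagonal ab.

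Prolonging a two-ended maze by paths at its ends cannot increase its rank, since each new through strand contains an old one. Any link can be prolonged to a slim link with any heading and any sufficiently large length.

A *substitution* σ is a pair of slim links of the same length L, one heading east and one north. To form σ(G), magnify the maze G by L and replace each arc by the appropriate link. The open squares belonging to different arcs are disjoint, so σ(G) is a maze. Substitutions preserve periodicity and take slim links to slim links. In particular they can be composed.

Suppose both links of σ have rank r, and number the through strands of each from 1 to r. Follow a strand of σ(G) that has just come through a link to a vertex y of G. It may make excursions into the links at y and come back to y. After finitely many of these it leaves by a through strand. This pairs the ends of the through strands at y, in a way depending only on D(y). We obtain a *derived wiring* $W^\sigma$ with r tracks per arc. Three properties follow from the construction.

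**(S1)** Each strand of W on σ(G) either is closed and lies in the links at one vertex of G, or corresponds to a strand of $W^\sigma$ on G. In the second case it stays in the links at the vertices of that strand, and it is closed if that strand is.

**(S2)** The rank of a slim link K for $W^\sigma$ equals the rank of σ(K) for W.

**(S3)** Suppose all strands are closed, and let v lie in the link replacing an arc yy′. The return pairing of W at v is determined by the direction of yy′, the position of v in the link, the sets D(y) and D(y′), and the return pairing of $W^\sigma$ at {y,y′}.

For (S3), note that a strand which has left {y,y′} through another link can reach v again only after coming back to y or y′ through a link.

**Definition.** A wiring with track set T is *taut* if:

**(T1)** at each straight vertex of degree 2 it joins track t to track t;

**(T2)** every two-ended maze has rank |T|.

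**Tightening Lemma.** For every wiring W there is a substitution σ such that $W^\sigma$ is taut.

*Proof.* Let r be the least rank of a link. By prolonging a link of rank r, we get a substitution $\sigma_1$ whose two links have rank r. The wiring $W_1=W^{\sigma_1}$ has r tracks. By (S2) and minimality, every slim link has rank r for $W_1$. In particular, a straight vertex of degree 2 acts as a permutation of the tracks.

Let $\sigma_2$ replace each arc by a straight path of r! arcs. Name the through strands of this path by their tracks on its first arc. The r!-th power of a permutation of r objects is the identity, so $W_1^{\sigma_2}$ satisfies (T1). This wiring is $W^\sigma$ for $\sigma(G)=\sigma_1(\sigma_2(G))$. As before, every slim link has rank r for it.

Now take any two-ended maze. By (T1), magnifying it does not change its rank. After magnification there is room in the unbounded face to prolong its ends by disjoint paths, so as to make a slim link. Its rank is therefore at least r, which gives (T2). Q.E.D.

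## 4. Every Strand Follows a Shore

Throughout this section the wiring is taut, and m = |T|!. By (T1), the lengths of straight segments do not matter. We may therefore draw mazes with rational lengths and magnify them afterwards.

**Shore Theorem.** There are sets $S_d\subseteq T$, for d ∈ U, such that T is the disjoint union of $S_d$ and $S_{\bar d}$, and the following holds. A strand that arrives at a vertex with heading d on a track of $S_d$ takes the leftmost exit d′, and leaves on a track of $S_{d'}$. Hence every strand, suitably directed, runs along a shore.

The proof needs some notation for paths and one counting lemma.

### 4.1 Routes

By (T2), each link defines a permutation of T, taking the track on which a through strand enters to the track on which it leaves. When links are joined end to end, a through strand passes through them in order and never goes back. If K is a link, the chain $K^m$ of m copies defines the identity.

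Applying (T2) to a single vertex with its arms shows that *a strand never reverses at a vertex of degree 2 or 3*.

**Definition.** A *junction* is a vertex of degree 2 or 3 with a chosen entry arm and a different exit arm. The third arm, if there is one, ends in a leaf and is called a *spur*. A junction has turn +1, 0 or −1, and by (T2) it defines a permutation of T. A *bend* is a junction of degree 2 with nonzero turn.

A *route* is a finite sequence of junctions, each entered with the heading on which the previous one is left. Its turn is the sum of their turns, and its permutation is the composite of their permutations. Write tw for the image of the track t under the route w.

**Route Lemma.**

(i) Every route w has an *inverse*, a route $w^-$ such that $ww^-$ has turn 0 and defines the identity.

(ii) Every route of turn 0 can be drawn as a link.

(iii) Every route of turn 0 can be extended to a route, with the same turn and permutation, that can be drawn as a slim link.

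*Proof.* (i) Choose a sequence x of bends so that wx has turn 0, and put $w^-=x(wx)^{m-1}$.

(ii) Use induction on length. The empty route and a single junction are immediate. If a proper nonempty prefix has turn 0, join two links end to end. Otherwise the partial turns keep one sign. Then the route is $jw'j'$, where j and j′ have opposite nonzero turns and w′ has turn 0. Draw w′ as a link perpendicular to the required heading. Put j and j′ at its ends, and make the entry and exit arms long.

(iii) Append m copies of "left bend, right bend" and then m copies of "right bend, left bend". The permutation is unchanged. Choose the heights of these steps to bring the two ends into line, and lengthen the end segments. Q.E.D.

### 4.2 Closing a Link in Two Ways

Fix a heading d. Let λ be the route of four left bends starting with heading d. Let z be its permutation, and let C ⊆ T be one cycle of z.

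For a link K with heading d, let K[C] be the set of through strands that enter on the tracks of C, directed from a to b. If the ends of K are prolonged to infinite straight rays, there is one unbounded face on the left and one on the right. The parts of K that border them are its *left coast* and *right coast*.

**Balance Lemma.**

(i) Any two leaves on the left coast of K, other than the ends, are visited equally often by K[C].

(ii) An arc of either coast that lies on a cycle of K is crossed by K[C] in at most one direction.

*Proof.* We close K into a loop in two ways.

First, follow $K^m$ by four left bends, and join the end to the beginning. This loop runs counterclockwise, so the right coast of K lies on the unbounded face. One circuit permutes the tracks by z.

Second, let μ be the route of four right bends. The route $\lambda^-\mu^-$ has turn 0, so it can be drawn as a link. Follow $K^m$ by this link and then by μ, and close up. This loop runs clockwise, so the left coast of K lies on the unbounded face. One circuit permutes the tracks by $z^{-1}$.

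The set C is a cycle of both z and $z^{-1}$. So each loop has a single closed strand whose part in the first copy of K is exactly K[C].

For (i), take the second loop, and regard the two leaves as its ends. By (T2) the closed strand visits them alternately, if at all.

For (ii), take the loop in which the arc borders the unbounded face, and delete the middle third of the arc. What remains is connected, and is a two-ended maze. By (T2), a strand that enters it at one end leaves at the other. So successive crossings of the arc have the same direction. Q.E.D.

Part (i) also compares leaves on the left coasts of two different links K and K′. Apply it to $K^mK'$, in which the strands enter K′ on the tracks of C. We obtain:

(†) *There is a number u = u(d,C) such that, in every link K with heading d, each leaf of the left coast other than the ends is visited exactly u times by K[C].*

### 4.3 Proof of the Shore Theorem

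A *fork* is a vertex of degree 3 with a chosen entry arm. It has a left exit and a right exit.

*Step 1. Let w be any route starting with heading d, followed by any fork. Then exactly u of the tracks in Cw take the left exit of the fork.*

Make the fork a junction by continuing along its right exit, so that its left exit is a spur. Complete the route to turn 0 and draw it as a link. The spur lies on the left coast.

A strand that takes the right exit does not come back. A strand that takes the left exit visits the leaf and returns to the fork. It cannot reverse there, and by (T2) it cannot leave by the entry arm, so it goes on. The number of visits to the leaf is therefore the number of tracks taking the left exit. By (†) this number is u.

*Step 2. Either u = 0 or u = |C|.*

Suppose not. Let φ be the fork entered with heading d whose exits are d+1 and d−1. By Step 1, some t ∈ C takes its left exit and some t′ ∈ C takes its right exit. Choose i ≥ 0 with $t\lambda^i=t'$. Let j be the junction that passes φ by its left exit, and let β be the right bend that restores the heading d.

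Construct a link K that begins with φ, splits there into two branches, and reunites them at a vertex of degree 3 just before its end.

- The right branch is a path with two left bends.
- The left branch consists of β, a link $K_1$, and another right bend.

The link $K_1$ is drawn from the following route. It begins with $(j\beta)^-\lambda^i$. It then passes a second copy of φ by the right exit, leaving a spur on the left. Finally it is completed to turn 0. The spur of the second fork lies on the left coast of K.

The first arcs of the two branches lie on the coasts of K and on a cycle. They are crossed away from the first fork, by the strands entering on t and t′ respectively. By the Balance Lemma, K[C] never crosses them in the other direction. So no strand of K[C] returns to the first fork. Nor does one enter the left branch from its far end, since it would be carried back to that fork.

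Thus K[C] passes along the left branch exactly u times, and each passage visits the spur at most once. But the strand that enters K on t reaches the second fork on the track
$$t\,j\beta\,(j\beta)^-\lambda^i=t'.$$
It takes the right exit there and misses the spur. The spur is visited fewer than u times, contradicting (†).

*Step 3. The sets $S_d$.*

Let $S_d$ be the union of the cycles C with u(d,C) = |C|. Call a directed track with heading d *left* if it lies in $S_d$, and *right* otherwise. By Steps 1 and 2, a left track takes the left exit at every fork, and still does so after any route. The same holds for right tracks and right exits. So a directed strand keeps its type at every vertex of degree 2 or 3.

A passage through a fork by the left exit becomes, when reversed, a passage by the right exit, and conversely. Hence $t\in S_d$ if and only if $t\notin S_{\bar d}$.

It remains to consider a left track heading into a leaf. We may take that leaf to be the left spur of a junction. Traced backward, the strand is right, and so it leaves the fork by the entry arm. By (T2), the strand must therefore leave by the exit arm after visiting the leaf. Seen from the spur, that arm is the left exit. So the strand comes back from the leaf on a left track. Q.E.D.

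**Corollary to the Shore Theorem.** Let W be the wiring of a 0-pebble machine A, let $W^\sigma$ be taut, and let Y be periodic. On σ(Y), the strands of W are closed and have bounded diameter, and the computations of A have bounded diameter.

*Proof.* Each strand of $W^\sigma$ on Y runs around a lake, so it uses finitely many tracks and is closed. The lakes have bounded diameter. Apply (S1) and part (a) of the Strand Lemma. Q.E.D.

## 5. Confining a Machine with One Pebble

### 5.1 Overview

Let A be a 1-pebble machine, and let $A_0$ be the 0-pebble machine that behaves as A does when no pebble is in sight. Let W be the wiring of $A_0$, and choose σ so that $W^\sigma$ is taut. In this section, the permutations of routes are those of $W^\sigma$.

When A leaves its pebble in a maze σ(Y), it can travel far only by going around a lake of Y. Such a trip can reveal two things that are not visible near the pebble. One is the permutation accumulated along the shore. The other is whether the two sides of a corridor face the same lake.

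We construct mazes Y = τ(G) that conceal both. The movement of the pebble in σ(τ(G)) can then be reproduced by a machine with no pebble on G. A second use of the Shore Theorem confines that machine.

### 5.2 Concealing the Shape of a Lake

For n ≥ 0, let α(d,n) be the permutation of n left bends starting with heading d. For n < 0, put $\alpha(d,n)=\alpha(d+n,-n)^{-1}$. Composing from left to right, we have
$$\alpha(d,n)\,\alpha(d+n,n')=\alpha(d,n+n').$$

**Definition.** A route with initial heading d and turn n is *plain* if its permutation is α(d,n).

A concatenation of plain routes is plain. Plain routes exist for every heading and turn: use left bends, or an inverse of a sequence of left bends.

For every route c there is a route $h_c$ of turn 0 such that $h_c\,c$ is plain. Take $h_c=p\,c^-$, where p is plain and has the initial heading and turn of c. By part (iii) of the Route Lemma, we may assume that $h_c$ is drawn as a slim link.

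**Construction of τ(G).**

(1) Magnify G by 10. Replace each vertex by the boundary of a square of side 4 centered on it.

(2) Replace each arc by two parallel *rails*, one unit to either side of it, joining the facing sides of the two squares.

(3) Each directed arc of G now has a left rail. Define its *section* to be the following walk. Go along the left rail, turn left at the square, go clockwise around the square to the next rail, and turn left toward that rail. Regard the section as a route c by treating its side arms as spurs. This route depends only on the heading of the arc and the set of directions at its head.

(4) In the middle of each left rail, insert a copy of $h_c$ so small that it touches nothing else. The section now follows the left coast of this copy. Only finitely many routes c occur, so one further magnification, independent of G, makes all coordinates integers.

If G is periodic, then τ(G) is a periodic maze of degree at most 3. Its *small* lakes are the insides of the squares and the strips between paired rails. It also has one *large* lake for each lake of G. We need three facts about these.

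**(P1)** The shore of a large lake is the concatenation of the sections of the directed arcs along the corresponding shore of G. There are at least four such sections, and their turns sum to 4.

Indeed, a section ends at the left rail of the leftmost exit. It has two left turns and between one and four right bends, apart from $h_c$. So its turn is that of the shore of G at the same vertex.

**(P2)** A section with heading d and turn n acts on the tracks of $S_d$ by α(d,n).

This holds because $h_c\,c$ is plain. The side arms of c are all on the right, so left tracks never enter them, and it does not matter where they lead.

**(P3)** For each arc of τ(G), the sections containing one of its ends lie among three consecutive sections of one shore.

Distinct sections meet only where one ends and the next begins. The part of a square between two paired rails has at least two arcs, and its interior vertices lie on no section. The right spurs of the inserted links meet a section only at their bases. So an arc with both ends on sections belongs to a section, and (P3) follows.

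Now put X = σ(τ(G)), and let N be the total magnification from G to X. Say that a vertex v of X *belongs to* a vertex g of G if v lies in a link replacing an arc of the square of g, or of a rail attached to that square. Rails include their inserted links. Every vertex of X belongs to some g, and the *offset* v − Ng is bounded independently of G.

The *view* from g is the part of G reachable from g by paths of at most five arcs, translated so that g is the origin.

**Locality Lemma.** Let G be periodic, and let v belong to g. All strands of W on X are closed. The set D(v) and the return pairing of W at v are determined by the offset of v and the view from g, by a rule independent of G.

*Proof.* The strands are closed by the Corollary to the Shore Theorem. The offset and view determine D(v). They also determine an arc yy′ of τ(G) whose link contains v, together with D(y) and D(y′). By (S3), it suffices to determine the return pairing of $W^\sigma$ at P = {y,y′}.

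By the Shore Theorem, we may direct every strand so that it runs along a shore on left tracks. The view determines the small lakes touching P completely, and hence the strands that run around them.

By (P3), at most one large lake touches P, and it does so within three consecutive sections. The view determines these sections. Let n be their total turn and d the heading at their end. The rest of the shore avoids P, and by (P1) it has turn 4−n. By (P2), a strand that leaves the three sections on track t next enters them, at their beginning, on track
$$t\,\alpha(d,4-n).$$
This does not depend on the rest of G. So every strand can be followed from P to its first return. Q.E.D.

### 5.3 Proof of the Confinement Theorem

A *contact* is a moment at which A stands on the vertex holding its pebble. Consider a contact at a vertex v of σ(τ(G)), where G is periodic and v belongs to g.

If A stays, or moves with the pebble, the next moment is again a contact. Otherwise A behaves as $A_0$ until it first returns to v. By the Locality Lemma and part (b) of the Strand Lemma, there is one finite table, valid for all periodic G, with the following property. From the state of A, the offset of v and the view from g, it tells whether there is another contact. If there is, it gives the state and the offset at that contact.

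Construct a 0-pebble machine B that runs on G. It stands at g and remembers the state of A and the offset of the pebble. It inspects the view by a bounded walk, returns to g, and applies the table. If the pebble no longer belongs to g, then it belongs to a neighbor of g, and B moves there and adjusts the offset. If the table gives no next contact, or has no entry, B stops.

The machine B does not depend on G. By the Tightening Lemma and the Corollary to the Shore Theorem, there is a substitution ρ such that the computations of B on ρ(Y) have bounded diameter for each periodic Y.

Take Y to be the brick wall, which has all horizontal arcs, and the vertical arcs from (x,y) to (x,y+1) with x+y even. Put
$$G=\rho(Y),\qquad X=\sigma(\tau(G)).$$

In any computation of A on X, the sequence of contacts is reproduced by a computation of B on G. So the contacts lie in a set of bounded diameter. Before the first contact, between contacts, and after the last, A behaves as $A_0$. The computations of $A_0$ on X have bounded diameter, again by the Corollary. None of these bounds depends on how the computation began. Q.E.D.

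## 6. Four Pebbles Do Not Suffice

### 6.1 Proof of the Exchange Theorem

For 1 ≤ i ≤ k, let $M_i$ be the 1-pebble machine that behaves as M does when no pebble other than the i-th is ever seen. Apply the Confinement Theorem to the disjoint union of the $M_i$. This gives a periodic maze X and a radius R.

Suppose that at some moment of a computation of M on X, at most one pebble lies within distance R of the machine. From then on the computation agrees with a computation of some $M_i$, because the latter never leaves that ball and so never meets another pebble. Only finitely many vertices are visited. Therefore:

*In a computation that visits infinitely many vertices, at least two pebbles lie within distance R of the machine at every moment.*

The machine M′ follows such a computation on the full grid. Its finite control holds:

- the state of M;
- the position of M modulo the period of X, which determines the available directions;
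- the names and relative positions of two pebbles within distance R, called the *remembered* pebbles;
- a bijection between the other k−2 pebbles of M and its own pebbles, which lie at the same points.

This is enough to simulate one step of M. After the step, a remembered pebble may be at distance R+1. In that case some pebble that is not remembered lies within distance R. The machine M′ scans the ball to find it and carries it to the position of the distant remembered pebble. It then returns, and exchanges the roles of the two pebbles in its records. At most two such exchanges restore the description above.

Thus M′ visits every vertex that M visits. Q.E.D.

### 6.2 Two Pebbles on the Full Grid

The last ingredient is the result of Cobham and of Blum and Sakoda mentioned in the Introduction. A proof is included because we need it for arbitrary starting placements.

**Half-Plane Lemma.** Every computation of a 2-pebble machine on the full grid stays inside a half-plane.

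*Proof.* Let δ be the vector from the first pebble to the second. A contact is now a moment at which the machine stands on either pebble.

After leaving a pebble, the machine follows one of finitely many walks until its next contact. Each walk is eventually periodic up to a translation, called its *drift*. The walks that lead back to the pebble just left do so in bounded time.

Suppose some pebble is touched only finitely often, or two contacts have the same pebble, state and δ. Then the motion is eventually periodic up to a translation, and it lies in a strip. So we may assume that both pebbles are touched infinitely often and that |δ| → ∞.

Late in the computation, *stays*, which are maximal runs of contacts with one pebble, alternate with *trips* from one pebble to the other. No state occurs at two contacts of a late stay. Otherwise the machine would repeat itself near that pebble, and could meet the other pebble only with |δ| bounded. So stays have bounded duration. The pebble and state at the start of a stay determine both the stay and the walk used for the next trip.

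At each trip, δ lies within a bounded distance of one of finitely many rays, spanned by the nonzero drifts and their negatives. Between trips δ changes by a bounded amount. Since |δ| → ∞, the ray is eventually always the same.

Choose a nonzero vector w on this ray that is an integer multiple of every nonzero drift parallel to it. Then δ takes finitely many values modulo w. When δ is long, the state in which a trip ends depends only on its walk and on δ modulo w. So the triple (pebble, state, δ mod w) at the start of a stay determines the next such triple, and the triples are eventually periodic.

It follows that the pebbles remain within a bounded distance of the sets $\{xv_1:x\ge0\}$ and $\{xv_2:x\ge0\}$, for some vectors $v_1,v_2$. The machine remains within a bounded distance of the segment joining the pebbles. Choose a nonzero linear function f with $f(v_1)\le0$ and $f(v_2)\le0$. Then f is bounded above on the computation. Q.E.D.

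### 6.3 Proof of the Main Theorem

Apply the Exchange Theorem with k = 4. A computation on X that visits finitely many vertices lies in a half-plane. The vertices of any other computation are all visited by one computation of a 2-pebble machine on the full grid. By the Half-Plane Lemma, they too lie in a half-plane. Q.E.D.

## 7. Connections with Other Models

The searches in [3, 11] take place on boards of land and water cells. Such a board is a maze in which all adjacent land cells are joined.

Conversely, a maze X gives a board with a land cell at 2v for each vertex v and at v+v′ for each arc vv′. A machine on this board is simulated by a machine on X with the same number of pebbles. Anything lying on the middle cell of an arc is kept at the west or south end of that arc, and its displacement is recorded in the finite control. So both the upper and the lower bound hold in either model.

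The lower bound covers indistinguishable pebbles as a special case. By taking a disjoint union of machines, one maze can be made to defeat all 4-pebble machines with at most s states.

The maze does depend on s. I do not know whether there is a single maze that no 4-pebble machine can search.
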